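\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\DRO}{\mathrm{DRO}}
\newcommand{\RDRO}{\pi^{\mathrm{RDRO}}}
\newcommand{\hn}{\hat{\nu}_n}
\newcommand{\bn}{\bar{\nu}_n}

\title{Beyond sample paths: a short proof of the reduction\\ theorem for heterogeneous environments}
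\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why can a policy that receives samples from many different distributions be evaluated as if it observed a single distribution exactly? The main theorem of Besbes, Ma and Mouchtaki says that, as the sample grows, the worst-case regret in the first problem is at most the right limit, in the heterogeneity radius, of the worst-case regret in the second. Their proof follows the regret along sample paths through balls of random radius. We give a proof that rests on two inequalities at a fixed sample size. We keep the radius fixed and mix a small amount of the empirical distribution into the future distribution. The same lines prove more than the original statement: at every positive radius the right limit is unnecessary, and the bound holds for every sample size with an explicit error term. As a consequence, the minimax regret policy is exactly asymptotically optimal at every positive radius.
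\end{abstract}

\section{Introduction}

A decision based on data is judged on a future that need not resemble the data. \citet{BMM} model this by letting each past observation come from its own unknown distribution, within distance $\epsilon$ of the unknown future distribution. Their main theorem (Theorem~1 there) reduces the asymptotic analysis of a policy in this model to a deterministic problem involving only two distributions. Their regret upper bounds for the newsvendor, pricing and ski-rental problems all go through it.

This note $i.)$ gives a simpler proof of that theorem under the same hypotheses, $ii.)$ reads a sharper, finite-sample conclusion off the proof, and $iii.)$ uses this conclusion to identify the optimal asymptotic regret.

\subsection{Framework description}

\noindent\textbf{Framework (Section~\ref{sec:env}).} Nature picks a future distribution $\mu$ and historical distributions $\nu_1,\dots,\nu_n$ in the ball of radius $\epsilon$ around $\mu$. A policy sees the empirical distribution $\hn$ of one independent draw from each $\nu_i$, and its decision is evaluated under $\mu$.

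\medskip
\noindent\textbf{Performance measure (Section~\ref{sec:perf}).} Two quantities are compared. One is the worst-case expected regret in the problem just described. The other is the distributionally robust optimization (DRO) regret, in which nature hands the policy any one distribution within distance $\epsilon$ of $\mu$.

\subsection{Contributions}

\subsubsection{A short proof of the reduction (Section~\ref{sec:reduction})}

The obstacle to comparing the two regrets is that sampling noise can put $\hn$ slightly outside the ball around $\mu$. The original proof, which is the only one we know of, enlarges the ball. The enlarged radius is random, and the DRO regret is not assumed to be continuous in it. That proof therefore fixes a sequence of nearly worst-case instances, moves the limit inside the expected regret by the reverse Fatou lemma, and studies the DRO regret along the random radii, one sample path at a time.

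We move the center of the ball instead. For a suitable small $s$, the ball of radius $\epsilon$ around $(1-s)\mu+s\hn$ contains $\hn$, and the change of center costs $O(s)$ in regret. The DRO regret then appears as a constant, and the only remaining task is to see that $\E[s]\to0$. That statement involves neither the policy, nor the objective, nor $\mu$. Table~\ref{tab:compare} compares the two arguments.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
 & Original proof & This proof\\
\midrule
Regret is analyzed & along infinite sample paths & at one sample size\\
DRO regret is evaluated at & a sequence of random radii & one fixed radius\\
Passage to the limit in $n$ & reverse Fatou, then a pathwise limit & bounded convergence for $s$\\
Bound obtained for $\epsilon>0$ & right limit of the DRO regret & the DRO regret itself\\
Finite-sample bound & none & for every $n$\\
\bottomrule
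\end{tabular}
\caption{\textbf{The two proofs of the reduction.}}
\label{tab:compare}
\end{table}

\subsubsection{Finite samples and exact optimality (Section~\ref{sec:consequences})}

For the Kolmogorov and Wasserstein distances on an interval, the error term is $O(1/(\epsilon\sqrt n))$, uniformly over the policies covered by the theorem. We also remove, for $\epsilon>0$, the one-sided limit from the optimality result of \citet{BMM} for the regret DRO policy. Neither result is needed for the proof of the reduction.

\subsection{Further Related Work}

\noindent\textbf{Connection to the original proof.} The model and the theorem are due to \citet{BMM}. We keep two elementary steps of their proof: bounding the distance from $\hn$ to $\mu$ through the average of the $\nu_i$, and choosing nearly extremal historical distributions for each $n$. No result of their paper is invoked.

\medskip
\noindent\textbf{Connection to robust statistics.} Enlarging the ball is a classical device. \citet[Section~1.4]{Huber} uses it, for i.i.d.\ data and L\'evy neighborhoods, to bound the asymptotic maximum bias of an estimator by the right limit of the maximum bias of its functional. \citet{ZJS} likewise pass from population to finite-sample guarantees by adding the sampling error to the corruption level. Remark~\ref{rem:huber} records what this device gives here.

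\medskip
\noindent\textbf{Connection to convex and robust optimization.} Restoring a convex constraint by mixing with a strictly feasible point is the idea behind the error bound of \citet{Robinson}. In DRO it is familiar that the worst-case expectation of a fixed loss is concave in the radius, although it may jump at zero; see \citet[Lemma~1 and Remark~3]{ZYG}. Mixing is thus not a new idea. Our contribution is to apply it to the unknown future distribution, with the observed sample as the strictly feasible point, where it replaces the sample-path analysis.

\medskip
\noindent\textbf{Prior finite-sample results.} \citet{MM} analyze empirical risk minimization under drifting distributions, \citet{BMMnews} treat the newsvendor problem, and \citet{NK} treat linear regression under Wasserstein perturbations. Those results concern particular policies or objectives, whereas the reduction allows any bounded objective and any function of the empirical distribution.

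\subsection{Preliminaries}

\noindent\textbf{Notation.} We write $\Delta(A)$ for the probability measures on a measurable space $A$, $\delta_\xi$ for the point mass at $\xi$, and $\|Y\|_4=(\E[Y^4])^{1/4}$. As in \citet{BMM}, $\sigma$-algebras are left implicit, and policies and distances are taken to be measurable functions of the sample. Complete proofs are in the appendix, beginning with that of the main theorem.

\section{Problem formulation}

Let $\cX$ be a set of decisions, $\Xi$ a space of outcomes, and $g:\cX\times\Xi\to\mathbb R$ a reward (for a cost, replace $g$ by $-g$). Throughout, $g$ is bounded and $B:=\sup g-\inf g$. For a randomized decision $\rho\in\Delta(\cX)$ and a distribution $\mu\in\Delta(\Xi)$, the expected reward, the optimal reward and the regret are
\[
\cG(\rho,\mu):=\E_{x\sim\rho}\,\E_{\xi\sim\mu}[g(x,\xi)],\qquad
\opt(\mu):=\sup_{x\in\cX}\cG(\delta_x,\mu),\qquad
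r(\rho,\mu):=\opt(\mu)-\cG(\rho,\mu).
\]

\subsection{Heterogeneous environments}\label{sec:env}

Nature chooses from a set $\cP\subset\Delta(\Xi)$ with a metric $d$, whose balls are $\cU_\epsilon(\mu):=\{\nu\in\cP: d(\mu,\nu)\le\epsilon\}$. Given $\nu_1,\dots,\nu_n\in\cP$ and independent samples $\xi_i\sim\nu_i$, we set
\[
\hn:=\frac1n\sum_{i=1}^n\delta_{\xi_i},\qquad
\bn:=\frac1n\sum_{i=1}^n\nu_i,\qquad
T_n:=d(\hn,\bn).
\]
The set $\cP$ is convex and contains the empirical distributions. Both conventions are implicit in the original statement, which assumes that $d(\cdot,\nu)$ is a convex function on $\cP$ and evaluates $d$ and the policy at $\hn$.

\subsection{Data-driven policies and performance}\label{sec:perf}

A policy $\pi$ assigns a randomized decision $\pi(n,\nu)$ to each $n\ge1$ and $\nu\in\cP$, and $\Pi$ is the set of policies. The worst-case regret of $\pi$ and its asymptotic version are
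\[
\fR^\pi_n(\epsilon):=\sup_{\mu\in\cP}\ \sup_{\nu_1,\dots,\nu_n\in\cU_\epsilon(\mu)}\E\big[r(\pi(n,\hn),\mu)\big],
\qquad
\fR^\pi_\infty(\epsilon):=\limsup_{n\to\infty}\fR^\pi_n(\epsilon).
\]
A policy is \emph{sample-size-agnostic} if $\pi(n,\nu)=\pi(\nu)$ does not depend on $n$. Its DRO regret is then
\[
\fR^\pi_{\DRO}(\epsilon):=\sup_{\mu\in\cP}\ \sup_{\nu\in\cU_\epsilon(\mu)} r(\pi(\nu),\mu).
\]
A policy may have been designed for a particular radius, but it is held fixed when the argument of these functions varies. All three functions are therefore non-decreasing.

\section{Reduction for policy evaluation}\label{sec:reduction}

The theorem places two conditions on the metric, both from \citet{BMM}.

\begin{definition}[Empirical triangular convergence]
The metric $d$ has the ETC property if $T_n\to0$ almost surely for every triangular array $(\nu_{i,n})_{1\le i\le n,\,n\ge1}$ in $\cP$, where $T_n$ is computed from the $n$-th row.
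\end{definition}

\begin{definition}[Convexity]
The metric $d$ is convex if $\mu\mapsto d(\mu,\nu)$ is convex on $\cP$ for each $\nu\in\cP$.
\end{definition}

For $\epsilon>0$, we measure the sampling noise relative to the radius by
\[
\sigma_n(\epsilon):=\sup_{\nu_1,\dots,\nu_n\in\cP}\E\left[\frac{T_n}{\epsilon+T_n}\right]\in[0,1].
\]

\begin{theorem}[Reduction to the DRO regret]\label{thm:main}
Let $g$ be bounded, let $d$ be convex with the ETC property, and let $\pi$ be sample-size-agnostic. Then, for every $\epsilon\ge0$,
\begin{equation}\label{eq:original}
\fR^\pi_\infty(\epsilon)\le\lim_{\eta\to\epsilon^+}\fR^\pi_{\DRO}(\eta).
\end{equation}
Moreover, for every $\epsilon>0$ and $n\ge1$,
\begin{equation}\label{eq:finite}
\fR^\pi_n(\epsilon)\le\fR^\pi_{\DRO}(\epsilon)+2B\,\sigma_n(\epsilon),
\end{equation}
and $\sigma_n(\epsilon)\to0$ as $n\to\infty$. In particular, $\fR^\pi_\infty(\epsilon)\le\fR^\pi_{\DRO}(\epsilon)$ for every $\epsilon>0$.
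\end{theorem}

Inequality \eqref{eq:original} is Theorem~1 of \citet{BMM}. The remaining assertions are what our proof establishes on the way to it.

The proof, in Appendix~\ref{apx:main}, uses an asymmetry between the two arguments of $r(\pi(\nu),\mu)$. The dependence on $\nu$ can be arbitrarily irregular, because it passes through the policy. The dependence on $\mu$ is only through expectations of a bounded function. So we leave the input $\hn$ of the policy untouched and perturb $\mu$ to $\mu'=(1-s)\mu+s\hn$. This contracts the distance to $\hn$, which is at most $\epsilon+T_n$, by the factor $1-s$. Taking $s=T_n/(\epsilon+T_n)$ makes the pair $(\mu',\hn)$ feasible for the DRO problem of radius $\epsilon$, and changes the regret by at most $2Bs$.

At radius zero, the right limit in \eqref{eq:original} cannot be dropped.

\begin{example}
Let $\Xi=[0,1]$ and $\cP=\Delta(\Xi)$, with the Kolmogorov distance (see Proposition~\ref{prop:rates}). Let $\cX$ consist of $\Xi$ and its finite subsets, and let $g(x,\xi)=\ind\{\xi\in x\}$, so that $\opt\equiv1$. Let $\pi(\nu)$ select the support of $\nu$ if it is finite, and $\Xi$ otherwise. Then $r(\pi(\nu),\nu)=0$ for every $\nu$, so $\fR^\pi_{\DRO}(0)=0$. If $\mu$ is uniform, however, $\pi(\hn)$ always selects a $\mu$-null set. Hence $\fR^\pi_n(0)=1$ for every $n$.
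\end{example}

\section{Consequences: finite samples and optimal policies}\label{sec:consequences}

\subsection{Rates for the Kolmogorov and Wasserstein distances}

For distributions on $[0,M]$ with distribution functions $F$ and $H$, the Kolmogorov distance is $d_K=\sup_t|F(t)-H(t)|$ and the Wasserstein distance is $d_W=\int_0^M|F(t)-H(t)|\,dt$. \citet{BMM} obtain the ETC property for both from a theorem of \citet{Shorack}. Standard moment estimates give it directly and make \eqref{eq:finite} explicit.

\begin{proposition}[Finite-sample reduction]\label{prop:rates}
On $\cP=\Delta([0,M])$, the metrics $d_K$ and $d_W$ are convex and have the ETC property. For every sample-size-agnostic $\pi$, every $\epsilon>0$ and every $n\ge1$,
\[
\fR^\pi_n(\epsilon)\le\fR^\pi_{\DRO}(\epsilon)+\frac{C\,B}{\epsilon\sqrt n},
\]
where $C=8$ for $d_K$ and $C=M$ for $d_W$.
\end{proposition}

Proposition~\ref{prop:rates} turns any bound on the DRO regret into a finite-sample guarantee at the same radius, with no continuity assumption on the policy or the objective.

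\subsection{Exact optimality of the regret DRO policy}

Consider the deterministic minimax value
\[
V(\epsilon):=\sup_{\nu\in\cP}\ \inf_{\rho\in\Delta(\cX)}\ \sup_{\mu\in\cU_\epsilon(\nu)}r(\rho,\mu).
\]
Following \citet[Section~5.2]{BMM}, suppose that a sample-size-agnostic policy $\RDRO$ attains the infimum for every $\nu$. They prove that
$\lim_{\eta\to\epsilon^-}\fR^{\RDRO}_\infty(\eta)\le\inf_{\pi\in\Pi}\fR^\pi_\infty(\epsilon)$.
This gives optimality at radius $\epsilon$ provided that the regret of $\RDRO$ is left-continuous there. Theorem~\ref{thm:main} removes the proviso.

\begin{proposition}[Exact optimality]\label{prop:minimax}
Let $g$ be bounded, let $d$ be convex with the ETC property, and let $\epsilon>0$. With $\RDRO$ as above, for every $n\ge1$,
\[
V(\epsilon)\le\inf_{\pi\in\Pi}\fR^\pi_n(\epsilon)\le\fR^{\RDRO}_n(\epsilon)\le V(\epsilon)+2B\,\sigma_n(\epsilon).
\]
Consequently, $\fR^{\RDRO}_\infty(\epsilon)=\inf_{\pi\in\Pi}\fR^\pi_\infty(\epsilon)=V(\epsilon)$.
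\end{proposition}

\section{Open questions and concluding remarks}

The reduction holds because sampling noise can be charged to the future distribution, in which the regret is stable under mixing whatever the policy. The charge is a mixing weight of at most $T_n/\epsilon$, so the bound of Proposition~\ref{prop:rates} is informative only once $n$ exceeds a multiple of $\epsilon^{-2}$. We have not determined the best possible error term in \eqref{eq:finite}, nor the exact rate at which the finite-sample minimax regret approaches $V(\epsilon)$.

\appendix
\numberwithin{equation}{section}
\renewcommand{\theequation}{\thesection-\arabic{equation}}
\part*{Appendix}

\section{Proof for Section~\ref{sec:reduction} and an additional remark}\label{apx:main}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Let $\epsilon>0$, $\mu\in\cP$ and $\nu_1,\dots,\nu_n\in\cU_\epsilon(\mu)$. Given the sample, set
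\[
s:=\frac{T_n}{\epsilon+T_n},\qquad \mu':=(1-s)\mu+s\hn .
\]
Then
\begin{equation}\label{eq:feasible}
d(\mu',\hn)\stackrel{(a)}{\le}(1-s)\,d(\mu,\hn)
\stackrel{(b)}{\le}(1-s)\big(d(\mu,\bn)+T_n\big)
\stackrel{(c)}{\le}(1-s)(\epsilon+T_n)=\epsilon,
\end{equation}
where $(a)$ and $(c)$ use the convexity of $d$, and $(b)$ is the triangle inequality. For every decision $\rho$ we have $|\cG(\rho,\mu)-\cG(\rho,\mu')|=s\,|\cG(\rho,\mu)-\cG(\rho,\hn)|\le Bs$, and so also $|\opt(\mu)-\opt(\mu')|\le Bs$. Hence
\begin{equation}\label{eq:pointwise}
r(\pi(\hn),\mu)\le r(\pi(\hn),\mu')+2Bs\le\fR^\pi_{\DRO}(\epsilon)+2Bs,
\end{equation}
where the last step uses \eqref{eq:feasible}. Taking the expectation of the two outer terms, and then the supremum over $\mu,\nu_1,\dots,\nu_n$, gives \eqref{eq:finite}.

For each $n$, choose $\nu_{1,n},\dots,\nu_{n,n}\in\cP$ with $\E[T_n/(\epsilon+T_n)]\ge\sigma_n(\epsilon)/2$. These expectations tend to $0$ by the ETC property and bounded convergence, so $\sigma_n(\epsilon)\to0$.

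Finally, for any $\eta>\epsilon\ge0$, the above at radius $\eta$ gives $\fR^\pi_\infty(\epsilon)\le\fR^\pi_\infty(\eta)\le\fR^\pi_{\DRO}(\eta)$. Letting $\eta$ decrease to $\epsilon$ proves \eqref{eq:original}.
\end{proof}

\begin{remark}[Enlarging the ball]\label{rem:huber}
The strategy of the original proof can also be shortened, in the manner of \citet[Section~1.4]{Huber}. Let $\epsilon\ge0$ and $t>0$. Since $d(\mu,\hn)\le\epsilon+T_n$ and $0\le r\le B$, distinguishing whether $T_n\le t$ gives
\[
r(\pi(\hn),\mu)\le\fR^\pi_{\DRO}(\epsilon+t)+B\,\ind\{T_n>t\}\le\fR^\pi_{\DRO}(\epsilon+t)+2B\,\frac{T_n}{t+T_n}.
\]
Thus $\fR^\pi_n(\epsilon)\le\fR^\pi_{\DRO}(\epsilon+t)+2B\sigma_n(t)$, and \eqref{eq:original} follows on letting $n\to\infty$ and then $t\to0$. This variant uses convexity only to know that $\bn\in\cU_\epsilon(\mu)$. It pays with a larger radius, so it does not by itself give \eqref{eq:finite} or Proposition~\ref{prop:minimax}.
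\end{remark}

\section{Proofs for Section~\ref{sec:consequences}}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:rates}}]
Each metric is a norm of the difference of distribution functions, and is therefore convex. Since $\sigma_n(\epsilon)\le\sup_{\nu_1,\dots,\nu_n}\E[T_n]/\epsilon$, it suffices by Theorem~\ref{thm:main} to prove the ETC property and the bound $\E[T_n]\le C/(2\sqrt n)$. Let $F_i$ be the distribution function of $\nu_i$.

\textit{Step 1: Kolmogorov distance.} We use the standard symmetrization argument \citep[Section~2.3]{VW}. Let $(\xi_i')$ be an independent copy of the sample, let $(\kappa_i)$ be independent uniform signs, independent of both samples, and let $S_k=\kappa_1+\dots+\kappa_k$. By right-continuity, suprema over $t\in\mathbb R$ may be restricted to rational $t$. We have
\begin{align*}
n\|T_n\|_4
&=\Big\|\sup_t\Big|\sum_{i=1}^n\big(\ind\{\xi_i\le t\}-F_i(t)\big)\Big|\Big\|_4
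\stackrel{(a)}{\le}\Big\|\sup_t\Big|\sum_{i=1}^n\kappa_i\big(\ind\{\xi_i\le t\}-\ind\{\xi_i'\le t\}\big)\Big|\Big\|_4\\
&\le2\,\Big\|\sup_t\Big|\sum_{i=1}^n\kappa_i\ind\{\xi_i\le t\}\Big|\Big\|_4
\stackrel{(b)}{\le}2\,\Big\|\max_{k\le n}|S_k|\Big\|_4
\stackrel{(c)}{\le}\frac83\,(3n^2)^{1/4}\le4\sqrt n .
\end{align*}
Here $(a)$ is Jensen's inequality given $(\xi_i)$, together with the fact that exchanging $\xi_i$ and $\xi_i'$ preserves the joint law. For $(b)$, condition on the sample and sort it: each sum is then a partial sum of the reordered signs, which are again independent and uniform. Step $(c)$ combines Doob's inequality for martingales, $\|\max_{k\le n}|S_k|\|_4\le\frac43\|S_n\|_4$, with $\E[S_n^4]=3n^2-2n$.

It follows that $\E[T_n]\le4/\sqrt n$. Moreover, $\E[\sum_nT_n^4]\le\sum_n256/n^2<\infty$ for every triangular array, so $T_n\to0$ almost surely.

\textit{Step 2: Wasserstein distance.} The ETC property follows from Step~1 and $d_W\le M d_K$. For each $t$, the variable $\frac1n\sum_i(\ind\{\xi_i\le t\}-F_i(t))$ has mean zero and variance at most $1/(4n)$, so its expected absolute value is at most $1/(2\sqrt n)$. Integrating over $t\in[0,M]$ gives $\E[T_n]\le M/(2\sqrt n)$.
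\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:minimax}}]
\textit{Step 1: Upper bound.} By the symmetry of $d$ and the definition of $\RDRO$, we have $\fR^{\RDRO}_{\DRO}(\epsilon)=V(\epsilon)$. The upper bound is then \eqref{eq:finite}.

\textit{Step 2: Lower bound.} We use the simulation argument of \citet[Appendix~B.1]{BMM}. Fix $\pi\in\Pi$, $n\ge1$ and $\nu\in\cP$. Let $\rho$ be the law of the decision that $\pi$ takes on $n$ independent draws from $\nu$. For every $\mu\in\cU_\epsilon(\nu)$, nature may choose $\nu_1=\dots=\nu_n=\nu$, so
\[
r(\rho,\mu)=\E\big[r(\pi(n,\hn),\mu)\big]\le\fR^\pi_n(\epsilon).
\]
Since $\rho$ does not depend on $\mu$ and $\nu$ is arbitrary, $V(\epsilon)\le\fR^\pi_n(\epsilon)$.

Letting $n\to\infty$ in the two steps gives $\fR^{\RDRO}_\infty(\epsilon)\le V(\epsilon)\le\fR^\pi_\infty(\epsilon)$ for every $\pi\in\Pi$, which proves the last assertion.
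\end{proof}

\end{document}
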